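\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\C}{\mathbb{C}}
\newcommand{\perr}{p_{\mathrm{err}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\title{Maximal Rank Sum-of-Squares in Super-Resolution: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\mu$ be a measure on the circle with $s$ atoms at mutual distance at least $\Delta$, and let $\eta$ interpolate the signs of $\mu$, with zero slope, by translates of the $N$-term Dirichlet kernel and of its derivative. A theorem of Cosse states that for $\Delta\gtrsim s^2/N$ the polynomial $1-|\eta|^2$ has a positive semidefinite Gram matrix of the maximal rank $N-s$, provided that a singular value bound holds for a matrix of order about $10^{10}$. We give a short proof which needs no such hypothesis and only asks for $\Delta\gtrsim s/N$. The Gram matrix is explicit and lies within $O(s/(N\Delta))$ of an orthogonal projector. The main step is an identity that moves one zero of a polynomial by $1/N$. The proof uses neither the Fej\'er--Riesz theorem nor any pointwise estimate on $\eta$.
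\end{abstract}

\tableofcontents

\section{Introduction}

Super-resolution asks for the recovery of a complex measure $\mu=\sum_{j=1}^s\alpha_j\delta_{\tau_j}$, with support $S=\{\tau_1,\dots,\tau_s\}\subset[0,1)$, from its $N$ lowest Fourier coefficients
\[
y_k=\int e(-kt)\,\mu(dt),\qquad k\in\Omega=\Big\{-\frac{N-1}{2},\,-\frac{N-3}{2},\,\dots,\,\frac{N-1}{2}\Big\},
\]
where $e(t)=e^{2\pi it}$. The usual case is $N=2n+1$, but we allow even $N$ as well. The convex approach selects the measure of least total variation that has these coefficients. It returns $\mu$ if some polynomial $\eta$ with frequencies in $\Omega$ equals $\sigma_j=\alpha_j/|\alpha_j|$ at each $\tau_j$ and has modulus less than one elsewhere \cite{CFG}.

To solve the problem by semidefinite programming, one expresses the constraint $|\eta|\le1$ through a matrix. For $x\in\C^\Omega$ and $X\in\C^{\Omega\times\Omega}$, put
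\[
\psi(\theta)=N^{-1/2}\big(e(-k\theta)\big)_{k\in\Omega},\qquad
\hat x(\theta)=\psi(\theta)^*x,\qquad
p_X(\theta)=\psi(\theta)^*X\psi(\theta).
\]
We call $X$ a \emph{Gram matrix} of $p_X$, whether or not it is Hermitian. Since $p_{xx^*}=|\hat x|^2$, a positive semidefinite Gram matrix of $1-|\eta|^2$ gives a sum-of-squares decomposition of this polynomial. If $|\eta|\le1$ is already known, the Fej\'er--Riesz theorem supplies such a matrix, but says little about its structure. With smaller semidefinite programs in view, Cosse \cite{Cosse} proposed to construct one directly, by perturbing a projector.

Let $\Delta$ be the least distance modulo $1$ between two points of $S$, with $\Delta=1$ if $s=1$. Let $U=[\psi(\tau_1),\dots,\psi(\tau_s)]$, let $P$ be the orthogonal projector onto the range of $U$, and let $P^\perp=I-P$. The Dirichlet kernel is
\[
D(t)=\frac1N\sum_{k\in\Omega}e(kt)=\frac{\sin N\pi t}{N\sin\pi t},
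\qquad\text{so that}\qquad D(\theta-\tau)=\psi(\theta)^*\psi(\tau).
\]
We write $\|\cdot\|$ for the Euclidean norm and for the operator norm.

\begin{theorem}\label{thm:main}
Suppose that $\Delta\ge10^5s/N$ and $|\sigma_1|=\dots=|\sigma_s|=1$. There are unique coefficients $a_j,b_j$ for which
\begin{equation}\label{eq:eta}
\eta(\theta)=\sum_{j=1}^s\big(a_jD(\theta-\tau_j)+b_jD'(\theta-\tau_j)\big)
\quad\text{satisfies}\quad \eta(\tau_j)=\sigma_j,\ \ \eta'(\tau_j)=0\ \text{ for all }j.
\end{equation}
The polynomial $1-|\eta|^2$ has a Hermitian Gram matrix $Q$ with
\begin{equation}\label{eq:main}
QU=0,\qquad \|Q-P^\perp\|\le 4\cdot10^4\,\frac{s}{N\Delta}\le\frac25 .
\end{equation}
In particular, $Q$ is positive semidefinite of rank $N-s$, which is the largest possible rank, $1-|\eta|^2$ is a sum of squared moduli of $N-s$ linearly independent polynomials, and $|\eta|<1$ on $[0,1)\setminus S$.
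\end{theorem}

The case $\sigma_1=\dots=\sigma_s=1$ contains \cite[Theorem 1]{Cosse}. That theorem takes the Gram matrix to be $n\times n$ and states the rank as $n-|S|$. The sizes $n+1$ and $2n+1$ also occur in \cite{Cosse}, and our $N$ may be any of the three. The separation required there is $\Delta\gtrsim s^2/N$ up to logarithms (see its abstract and Lemma 3). Its singular value hypothesis plays no part here: we neither assume it nor verify it. We have not tried to optimize the constants.

\subsection{Related work}

Certificates defined by interpolation with zero slope were introduced by Cand\`es and Fernandez-Granda \cite{CFG}, who used a kernel with faster decay. With the Dirichlet kernel, $\eta$ is the vanishing derivatives pre-certificate of Duval and Peyr\'e \cite{DP}. Semidefinite programs of reduced size, which motivate the search for explicit sums of squares, are studied in \cite{FD,FC}.

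Gram matrices of maximal rank appear already in Tang, Bhaskar, Shah and Recht \cite[Appendix B]{TBSR}, who obtain them by spectral factorization for a polynomial known to be nonnegative with known zeros. See \cite{CPSV} for related results on Gram spectrahedra. The bare rank statement can be reached along this route, after the pointwise estimates on $\eta$ and its derivatives, near and far from the atoms, that make up \cite[Section 4]{Cosse}. This uses the factorization that \cite{Cosse} set out to avoid, and it does not give \eqref{eq:main}. Our proof needs neither step, and the inequality $|\eta|\le1$ is one of its conclusions.

The closest work is \cite{Cosse} itself. We take from it the ansatz $P^\perp+{}$correction and the representation of the error by a Toeplitz matrix. There the correction solves a least-squares problem, whose normal operator is studied through decay estimates for eigenpolynomials, truncation, passage to a limit and power iterations. Lemma~\ref{lem:kernel} replaces that analysis. Its algebraic ingredient, passing a linear factor from one term of a product to the other, is the familiar reason why Gram matrices are not unique. What appears to be new is its use to impose a kernel with a norm bound independent of $N$ and $s$.

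Lemma~\ref{lem:sieve} is the standard deduction of the large sieve from the Hilbert inequality of Montgomery and Vaughan \cite{MV}, with a weight inserted. Large sieve bounds were brought into super-resolution by Moitra \cite{Moitra}, and the route through Hilbert's inequality is used by Aubel and B\"olcskei \cite{AB}.

\section{Proof of Theorem~\ref{thm:main}}

From now on we put
\[
\delta=\frac1{N\Delta}\qquad\text{and assume}\qquad \delta\le\frac1{100}.
\]
Since $\Delta\le1/s$, this forces $N\ge100s$. We use the unitary matrices $\Lambda^t=\diag(e(t\tau_j))_{j\le s}$, for real $t$, and the shift $B$ on $\C^\Omega$ given by $(Bx)_k=x_{k+1}$, with last entry $0$. Thus $\|B\|\le1$.

\subsection{Ansatz}

Following \cite{Cosse}, we look for $Q=P^\perp+Y$, where $Y$ is small, annihilates $U$, and is a Gram matrix of
\[
\perr=1-|\eta|^2-p_{P^\perp}.
\]
We treat the size of $Y$ and its kernel separately. The first lemma says that the kernel can always be imposed afterwards, at the cost of a constant factor.

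\begin{lemma}\label{lem:kernel}
Let $T$ be a Hermitian matrix such that $p_T$ and $p_T'$ vanish on $S$. There is a Hermitian $Y$ with $p_Y=p_T$, $YU=0$ and $\|Y\|\le200\|T\|$.
\end{lemma}

The next two lemmas provide a small $T$ to which it applies.

\begin{lemma}\label{lem:interp}
Problem \eqref{eq:eta} has a unique solution $\eta=\hat c$, and $\|c-U\sigma\|\le12\delta\sqrt s$.
\end{lemma}

\begin{lemma}\label{lem:error}
The Toeplitz matrix $T$ with $p_T=\perr$ is Hermitian, and $\|T\|\le200s\delta$.
\end{lemma}

These lemmas are proved in Sections~\ref{sec:kernel}, \ref{sec:interp} and \ref{sec:error}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Both $1-|\eta|^2$ and $p_{P^\perp}=\|P^\perp\psi\|^2$ vanish on $S$ together with their derivatives. So Lemma~\ref{lem:kernel} applies to the matrix $T$ of Lemma~\ref{lem:error}, and $Q=P^\perp+Y$ is a Hermitian Gram matrix of $1-|\eta|^2$ satisfying \eqref{eq:main}. It vanishes on the range of $U$, and its eigenvalues $\lambda_i$ on the orthogonal complement lie in $[3/5,7/5]$. The Vandermonde matrix $U$ has rank $s$. Hence $Q$ has rank $N-s$, and orthonormal eigenvectors $x_i$ give
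\[
1-|\eta|^2=\sum_{i=1}^{N-s}\lambda_i|\hat x_i|^2 .
\]
No larger rank is possible, because $X\succeq0$ and $p_X(\tau_j)=0$ imply $X\psi(\tau_j)=0$. Finally, for $\theta\in[0,1)\setminus S$ the Vandermonde matrix $[U,\psi(\theta)]$ has rank $s+1$, so $\psi(\theta)\notin\ker Q$ and $|\eta(\theta)|<1$.
\end{proof}

\subsection{Near orthogonality}

The separation enters through one estimate, proved in Appendix~\ref{app:sieve}. For $w\in\C^\Omega$, extended by zero on both sides, put
\[
\langle w\rangle=\frac1N\sum_kw_k,\qquad \Var(w)=\sum_k|w_{k+1}-w_k| .
\]
The variation includes the jumps at the two ends of $\Omega$.

\begin{lemma}\label{lem:sieve}
The diagonal entries of $U^*\diag(w)U$ equal $\langle w\rangle$, and its off-diagonal part has norm at most $\frac12\delta\Var(w)$.
\end{lemma}

For $w=1$ this gives
\begin{equation}\label{eq:U}
\|U^*U-I\|\le\delta,\qquad \|U\|^2\le1.01 .
\end{equation}

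\section{Proof of Lemma~\ref{lem:kernel}}\label{sec:kernel}

By \eqref{eq:U}, subtracting $XUU^*$ from a matrix $X$ makes it nearly annihilate $U$, but changes $p_X$. We repair this by adding back another Gram matrix of the polynomial that was subtracted. It is built from the vectors $\psi(\tau_j+1/N)$, which are nearly orthogonal to the range of $U$.

\subsection{One atom}

Let $g\in\C^\Omega$ satisfy $\hat g(\tau)=0$. Division of a polynomial by a linear factor gives
\[
\frac{\hat g(\theta)}{e(\theta-\tau)-1}=\sum_{m=1}^{N-1}e(m\tau)\,\widehat{B^mg}(\theta).
\]
Moreover,
\begin{equation}\label{eq:ratio}
\frac{D(t)}{D(t-1/N)}=-\frac{\sin\pi(t-1/N)}{\sin\pi t}=\gamma\Big(1+\frac{\beta}{e(t)-1}\Big),
\end{equation}
where $\gamma=-e(-1/(2N))$ has modulus one and $\beta=1-e(1/N)$ has modulus at most $2\pi/N$. Therefore the vector $h=\gamma\big(g+\beta\sum_{m=1}^{N-1}e(m\tau)B^mg\big)$ satisfies
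\begin{equation}\label{eq:swap}
\hat g(\theta)\,D(\theta-\tau)=\hat h(\theta)\,D(\theta-\tau-1/N).
\end{equation}
In words, $\hat h$ is obtained from $\hat g$ by moving one zero from $\tau$ to $\tau+1/N$.

\subsection{Several atoms}

Let $U_+=[\psi(\tau_j+1/N)]_{j\le s}=\diag(e(-k/N))\,U$. The weight $w_k=e(k/N)$ has mean zero and variation at most $2+2\pi$. By Lemma~\ref{lem:sieve},
\begin{equation}\label{eq:Uplus}
\|U_+^*U\|\le(1+\pi)\delta,\qquad\text{while}\qquad \|U_+\|=\|U\| .
\end{equation}
Let $X$ be any matrix with $p_X=p_T$. The columns $g_j$ of $G=XU$ satisfy $\hat g_j(\tau_j)=p_X(\tau_j)=0$. Apply the construction above to each pair $(g_j,\tau_j)$. The resulting vectors $h_j$ are the columns of
\begin{equation}\label{eq:H}
H=\gamma\Big(G+\beta\sum_{m=1}^{N-1}B^mG\Lambda^m\Big),\qquad\text{so that}\qquad \|H\|\le(1+2\pi)\|G\| .
\end{equation}
Define
\[
R(X)=X-GU^*+HU_+^* .
\]
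This map has four properties.
\begin{enumerate}
\item[(a)] \emph{$p_{R(X)}=p_X$.} Indeed, $D$ is real, so summing \eqref{eq:swap} over the atoms gives $p_{GU^*}=p_{HU_+^*}$.

\item[(b)] \emph{$\|R(X)-X\|\le(2+2\pi)\|U\|\,\|XU\|$.} This follows from \eqref{eq:Uplus} and \eqref{eq:H}.

\item[(c)] \emph{$\|R(X)U\|\le\frac13\|XU\|$.} We have $R(X)U=G(I-U^*U)+HU_+^*U$. By \eqref{eq:U}, \eqref{eq:Uplus} and \eqref{eq:H}, its norm is at most $\big(1+(1+2\pi)(1+\pi)\big)\delta\|G\|\le32\delta\|G\|$.

\item[(d)] \emph{If $U^*X=0$, then $U^*R(X)=0$.} In this case $U^*G=0$, so each $\hat g_j$ vanishes on all of $S$. Its zero at $\tau_j$ is at least double, because
\[
0=p_X'(\tau_j)=\psi'(\tau_j)^*X\psi(\tau_j)+\psi(\tau_j)^*X\psi'(\tau_j)=\hat g_j'(\tau_j).
\]
The only pole of \eqref{eq:ratio} modulo $1$ is a simple pole at $0$. Hence $\hat h_j$ still vanishes on all of $S$, that is, $U^*H=0$.
\end{enumerate}

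\subsection{Iteration}

By (a) we may iterate $R$. By (b) and (c) the iterates converge geometrically to a matrix $R^\infty(X)$ with
\[
p_{R^\infty(X)}=p_T,\qquad R^\infty(X)U=0,\qquad
\|R^\infty(X)\|\le\Big(1+\tfrac32(2+2\pi)\|U\|^2\Big)\|X\|\le14\|X\| .
\]
We use this twice. Since $p_T$ is real, $X_1=R^\infty(T)^*$ is a Gram matrix of $p_T$, and $U^*X_1=0$. Then $X_2=R^\infty(X_1)$ satisfies $X_2U=0$, and also $U^*X_2=0$ by (d). The matrix $Y=\frac12(X_2+X_2^*)$ is therefore a Hermitian Gram matrix of $p_T$ with $YU=0$ and $\|Y\|\le14^2\|T\|\le200\|T\|$. \qed

\section{Proof of Lemma~\ref{lem:interp}}\label{sec:interp}

Let $v_k=k\sqrt{12/(N^2-1)}$ for $k\in\Omega$, so that $\langle v\rangle=0$, $\langle v^2\rangle=1$ and $|v_k|\le\sqrt3$. Put $M=[\,U,\ \diag(v)U\,]$. Differentiation acts on coefficient vectors as a multiple of $\diag(v)$. So \eqref{eq:eta} says that $\eta=\hat c$, where $c$ lies in the range of $M$ and $M^*c=\binom{\sigma}{0}$.

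The blocks of $M^*M$ are the matrices $U^*\diag(w)U$ for $w=1,v,v^2$. These weights have variations at most $2$, $4\sqrt3$ and $12$. Applying Lemma~\ref{lem:sieve} to the diagonal and off-diagonal blocks, we get
\[
\|M^*M-I\|\le6\delta+2\sqrt3\,\delta\le10\delta\le0.1 .
\]
Thus $M$ is injective, the coefficients $a_j,b_j$ exist and are unique, and $c=M(M^*M)^{-1}\binom{\sigma}{0}$. Since $U\sigma=M\binom{\sigma}{0}$,
\[
\|c-U\sigma\|\le\|M\|\,\big\|(M^*M)^{-1}-I\big\|\sqrt s\le\sqrt{1.1}\;\frac{10\delta}{0.9}\,\sqrt s\le12\delta\sqrt s ,
\]
as claimed. \qed

\section{Proof of Lemma~\ref{lem:error}}\label{sec:error}

The Hermitian matrix $P-cc^*$ is a Gram matrix of $\perr$. The coefficients of $p_X$ are, up to the factor $1/N$, the sums of $X$ along its diagonals. So $T$ is obtained by averaging $P-cc^*$ along each diagonal, and it is Hermitian. For $0\le r<N$, put $A=U^*B^rU$ and split the sum along the $r$-th lower diagonal as
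\[
\tr\big(B^r(P-cc^*)\big)=\tr\big(B^r(P-UU^*)\big)+\big(\tr A-\sigma^*A\sigma\big)+\big(\sigma^*A\sigma-c^*B^rc\big).
\]
We bound the moduli of the three terms.
\begin{itemize}
\item The nonzero eigenvalues of $P-UU^*$ are those of the $s\times s$ matrix $I-U^*U$. By \eqref{eq:U}, the first term is at most $s\delta$.
\item We have $A=U^*\diag(w)U\Lambda^{-r}$, where $w$ is the indicator of the first $N-r$ points of $\Omega$. By Lemma~\ref{lem:sieve}, the off-diagonal part of $A$ has norm at most $\delta$. The diagonal part cancels in the second term because $|\sigma_j|=1$. So that term is at most $s\delta$.
\item By Lemma~\ref{lem:interp} and \eqref{eq:U}, the third term is at most $\|c-U\sigma\|\big(2\|U\sigma\|+\|c-U\sigma\|\big)\le26s\delta$.
\end{itemize}
Now number the rows and columns from $0$ to $N-1$. The $r$-th diagonal has $N-r$ entries, so
\begin{equation}\label{eq:entries}
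|T_{kl}|\le\frac{28s\delta}{N-|k-l|}\le28s\delta\Big(\frac1{N-k+l}+\frac1{N+k-l}\Big).
\end{equation}
Each of the two matrices in parentheses is the Hilbert matrix $\big(1/(k+l+1)\big)$ with its rows or its columns reversed. By Hilbert's inequality \cite[Chapter IX]{HLP}, that matrix has norm at most $\pi$. Hence $\|T\|\le56\pi s\delta\le200s\delta$. \qed

\appendix

\section{Proof of the auxiliary Lemma~\ref{lem:sieve}}\label{app:sieve}

Let $C$ be the real antisymmetric matrix with entries $C_{jl}=1/\sin\pi(\tau_j-\tau_l)$ for $j\ne l$. The inequality of Montgomery and Vaughan \cite[Theorem 1]{MV} states that $|x^*Cx|\le\|x\|^2/\Delta$ for all $x\in\C^s$. Since $iC$ is Hermitian, this means $\|C\|\le1/\Delta$.

The $(j,l)$ entry of $U^*\diag(w)U$ is $N^{-1}\sum_kw_ke(kt)$ with $t=\tau_j-\tau_l$. For $j=l$ this is $\langle w\rangle$. For $j\neq l$, we sum by parts:
\[
2i\sin(\pi t)\sum_kw_ke(kt)=\sum_k(w_k-w_{k+1})\,e\big((k+\tfrac12)t\big).
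\]
The off-diagonal part is therefore
\[
\frac1{2iN}\sum_k(w_k-w_{k+1})\,\Lambda^{k+1/2}\,C\,\Lambda^{-k-1/2},
\]
and its norm is at most $\Var(w)\|C\|/(2N)\le\frac12\delta\Var(w)$. \qed

\medskip
The appeal to \cite{MV} only saves a logarithm. Bounding the row sums of $C$ by means of $|\sin\pi t|\ge2|t|$, for $|t|\le\frac12$, gives $\|C\|\le(1+\log s)/\Delta$. With $\delta$ enlarged by the factor $1+\log s$, the same proof yields a positive semidefinite Gram matrix of rank $N-s$ whenever $\Delta\ge10^5s(1+\log s)/N$. This still covers the range $\Delta\gtrsim s^2/N$ of \cite{Cosse}.

\section{Complements}

The following remarks are not used in the proof of Theorem~\ref{thm:main}.

\paragraph{The separation has the right order for the ansatz.}
Take $S=\{j/s:0\le j<s\}$, all $\sigma_j=1$, and $N=2ms+1$ with $m\ge50$. Then $\eta(\theta)=(2m+1)^{-1}\sum_{|k|\le m}e(ks\theta)$, since this is a multiple of $\sum_jD(\theta-j/s)$ and satisfies \eqref{eq:eta}. A corner of a matrix is a diagonal with a single entry, so it is determined by the leading coefficient of the polynomial. Every Gram matrix $Q$ of $1-|\eta|^2$ thus has an entry $-N/(2m+1)^2$, and
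\[
\|Q\|\ge\frac{N}{(2m+1)^2}\ge\frac{s^2}{4N}=\frac{s}{4N\Delta}.
\]
In this example $\|Q-P^\perp\|<1$ is impossible when $\Delta\le s/(8N)$.

\paragraph{The least-squares correction also works.}
The correction $X_{\mathrm{corr}}$ used in \cite{Cosse} is, up to normalization, the Gram matrix of $\perr$ of least Frobenius norm among those with $X=P^\perp XP^\perp$. It is unique, hence Hermitian. Section~\ref{sec:kernel} remains valid when $T,X,G,H,Y$ are measured in the Frobenius norm, since they are only multiplied by matrices whose operator norms we have bounded. With the first inequality of \eqref{eq:entries}, this gives
\[
\|X_{\mathrm{corr}}\|\le\|X_{\mathrm{corr}}\|_F\le200\|T\|_F\le8000\,s\delta\sqrt{1+\log N}.
\]
So $P^\perp+X_{\mathrm{corr}}$ is itself positive semidefinite of rank $N-s$ once $\Delta\ge10^4s\sqrt{1+\log N}/N$. For comparison, \cite[Section 5]{Cosse} works with $\Delta\gtrsim s^2(\log N)/N$.

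\paragraph{All smaller ranks occur.}
Let $z=e(\theta)$ and $f(z)=\prod_j(z-e(\tau_j))$. Up to a common unimodular factor, the $\hat x_i$ in the proof of Theorem~\ref{thm:main} form a basis of the multiples of $f$ of degree less than $N$. Hence $1-|\eta|^2=|f|^2\phi$, where $\phi$ is a strictly positive trigonometric polynomial of degree less than $N-s$. Let $1\le\rho\le N-s$ and let $\varepsilon>0$ be small. The Fej\'er--Riesz theorem \cite{Fejer} gives $\phi-(\rho-1)\varepsilon^2=|q(z)|^2$ with $\deg q<N-s$ and $q(0)\ne0$. The polynomials $fq,\varepsilon fz,\dots,\varepsilon fz^{\rho-1}$ are linearly independent, and their squared moduli sum to $1-|\eta|^2$. In particular, the rank $n-s$ is also attained when $N=2n+1$.

\end{document}
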